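# Self-Consistent Priors: Solving the Circular Definition in Personalized Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Personalized federated learning (PFL) adapts a global model to each client. In the pFedBreD framework of Shi et al., the client objective $F$ is a Moreau envelope evaluated at a personalized prior mean. Two of its three strategies obtain that mean from a gradient step on $F$ itself. We ask which function, if any, this circular definition describes. We solve it by an explicit variational formula, prove uniqueness among solutions with a monotone prior map, and find the exact step-size range in which a $C^1$ solution always exists, for convex and non-convex losses. Self-reference turns out to regularize the objective: we obtain sharp curvature bounds with no assumption on third derivatives, whereas finite unrollings of the hybrid strategy satisfy none. As a special case, exactly one continuous monotone local update makes model averaging an exact gradient step on the post-adaptation loss, and that loss is convex whenever the client loss is. Finally, we give a Hessian-free algorithm with no error floor. For strongly convex objectives it reaches gradient norm $\varepsilon$ in $\mathcal O(\log(1/\varepsilon))$ rounds and $\mathcal O(1/\varepsilon)$ local oracle calls. The second bound is optimal for deterministic methods.

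## 1 Introduction

Federated learning trains one model on data held by many clients [1]. When the data are heterogeneous, each client benefits from adapting that model, and the global model should be trained with the adaptation in mind.

Per-FedAvg [2] does this by evaluating the client loss $f$ after a gradient step, as in MAML [3]. pFedMe [4] uses the Moreau envelope $\mathcal E$ of $f$. The pFedBreD framework [5] combines the two. Its client objective is $F(w)=\mathcal E(\mu(w))$, with prior mean $\mu(w)=w-\eta\nabla\Phi(w)$. The strategies **lg**, **meg** and **mh** take $\Phi=f$, $\Phi=F$ and $\Phi=f+F$ [5, Eqs. (12), (14)]. With a separate step size for each gradient, the definition reads

$$
F(w)=\mathcal E\big(w-\alpha\nabla f(w)-\eta\nabla F(w)\big). \tag{1}
$$

Here $\eta=0$ is **lg**, $\alpha=0$ is **meg**, and $\alpha,\eta>0$ is **mh**.

For $\eta>0$, Eq. (1) is a nonlinear partial differential equation for $F$. This raises two issues. 1) A solution need not exist or be unique. The implementation in [5] replaces $\nabla F$ by a memorized surrogate, and its analysis assumes bounds on $\nabla\Phi$ and $\nabla^2\Phi$, which are then assumptions on the unknown. 2) Even if a solution exists, it is unclear whether it can be optimized. Substituting (1) into itself uses one more derivative of $f$ at every level.

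We address both by writing the solution as the minimum of a functional built from Hardy's averaging operator. Our contributions are as follows:

- We solve (1), characterize the solution, and determine the exact threshold for existence (Theorem 1).
- We prove sharp curvature bounds, which give a necessary and sufficient condition for **mh** to preserve convexity (Theorem 2). They also yield a convex and smooth MAML-type objective whose exact gradient is the Reptile direction (Corollary 1).
- We give a first-order algorithm that converges without bounded gradients, bounded heterogeneity or Lipschitz Hessians, and a matching lower bound on its local cost (Theorems 3–5).

## 2 Related Works

**Regularization.** Moreau envelopes preserve convexity and smoothness, and their gradients are displacements [4, 6]. They achieve this by adding a penalty to the loss of the adapted model. Eq. (1) puts no penalty on the meta-step.

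**Meta Learning.** The MAML and implicit MAML objectives can be non-convex and non-smooth for smooth convex losses [6]. Finn et al. [7] prove convexity of MAML for strongly convex losses under bounds on the gradient and on the Lipschitz constant of the Hessian, with a step size limited by both. The recent first-order method of Chayti and Jaggi [8] removes the bias of first-order MAML, under a Lipschitz Hessian and a Lipschitz test loss. Our results concern a different adaptation map and need none of these higher-order or gradient bounds.

**Local Updates as Gradients.** Reptile and FedAvg approximate MAML [9, 10]. For quadratics, FedAvg is gradient descent on a surrogate loss [11], but in general its update need not be the gradient of any function [12]. To our knowledge, the local update that makes the correspondence exact has not been identified before.

**Self-Consistency and Optimal Control.** Willi et al. [13] study a different consistency equation, for opponent shaping in games, and show that its solutions are not unique. Eq. (1) is a discounted Hamilton–Jacobi equation. Control representations, comparison arguments and convex duality are classical for stationary Hamilton–Jacobi equations [14, 15]. The closest mathematics is the weighted energy-dissipation (WED) principle [16, 17]. For $\alpha=0$, our formula is the Moreau envelope of the WED value function of $\mathcal E$. The time rescaling in Lemma 1 and the use of a Hardy-type inequality come from that literature.

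## 3 Preliminary

**Losses and Envelope.** A function $\phi$ has *curvature in* $[m,L]$ if $\phi-\frac m2|\cdot|^2$ and $\frac L2|\cdot|^2-\phi$ are convex. Let $\mathcal F_{m,L}$ be the class of such functions $f:\mathbb R^d\to[0,\infty)$. We allow $m<0$, and assume throughout that

$$
L>\max\{m,0\},\qquad \max\{0,-m\}<\lambda\le\infty,\qquad 0\le\alpha<1/L,\qquad \eta>0 .
$$

We use the spherical Gaussian prior implemented in [5], for which

$$
\mathcal E(p)=\min_\theta\Big\{f(\theta)+\frac\lambda2|\theta-p|^2\Big\}.
$$

The minimizer is $\operatorname{prox}(p)$. For $\lambda=\infty$, we set $\mathcal E=f$ and $\operatorname{prox}(p)=p$. For a curvature value $s$, define

$$
a_s=\frac{s}{1+s/\lambda},\qquad c_s=1-\alpha s,\qquad P_s=\frac{2c_s}{1+\sqrt{1+4\eta a_sc_s}} .
$$

When it is real, $P_s$ solves $P+\eta a_sP^2=c_s$. We also put

$$
\sigma=\min\{1,\;1+4\eta a_mc_m\}.
$$

Constants $C$, and those in $\mathcal O(\cdot)$, depend only on $m,L,\lambda,\alpha,\eta$ unless stated otherwise.

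**Bregman Kernel of the Meta-Step.** Let $h=\frac12|\cdot|^2-\alpha f$. It is strongly convex, with curvature in $[c_L,c_m]$, and $\nabla h$ is the **lg** step. We write $h^*$ for its conjugate, and $\mathcal D_\phi(x,y)=\phi(x)-\phi(y)-\langle\nabla\phi(y),x-y\rangle$.

**Hardy Operator.** On $L^2=L^2((0,1);\mathbb R^d)$, the Hardy operator and its adjoint are

$$
(\mathcal Hz)(u)=\frac1u\int_0^u z(v)\,dv,\qquad (\mathcal H^*y)(u)=\int_u^1y(v)\,\frac{dv}v .
$$

Hardy's inequality states that $\|\mathcal Hz\|\le2\|z\|$ [18, Theorem 327].

## 4 Methodology

The *prior map* of a solution of (1) is $\mu(w)=w-\alpha\nabla f(w)-\eta\nabla F(w)$. Solutions are not unique even for $f=\frac s2|\cdot|^2$ with $s>0$, since each root of $P+\eta a_sP^2=c_s$ gives one with $\mu(w)=Pw$. The negative root sends the model past the minimizer. We exclude it by asking that $\mu$ be *monotone*: $\langle\mu(w)-\mu(w'),w-w'\rangle\ge0$.

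**Formula: Removing the Self-Reference.** From now on, $F$ denotes the function

$$
F(w)=\min_{z\in L^2}\int_0^1\Big[\mathcal E\big((\mathcal Hz)(u)\big)+\frac1\eta\,\mathcal D_{h^*}\big(z(u),\,w-\alpha\nabla f(w)\big)\Big]du . \tag{2}
$$

It places a continuum of models $z(u)$ near the **lg** point and evaluates the envelope at their running averages. For **meg**, the second term is $|z(u)-w|^2/(2\eta)$.

**Theorem 1 (Existence and uniqueness).** *Let $f\in\mathcal F_{m,L}$.*

*(a) The minimum in (2) is attained. $F$ satisfies (1) at every point where it is differentiable, which is almost everywhere.*

*(b) Eq. (1) has at most one $C^1$ solution with a monotone prior map.*

*(c) If $\sigma\ge0$, then $F$ is that solution, and $\mu(w)=\int_0^1z(u)\,du$ for any minimizer $z$ in (2).*

*(d) If $f$ is convex, every $C^1$ solution $\tilde F$ of (1) satisfies $\tilde F\ge F$.*

*(e) If $\sigma<0$, some bounded loss in $\mathcal F_{m,L}$ admits no $C^1$ solution of (1), monotone or not.*

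For convex losses, every $\eta$ is therefore admissible, and $F$ has the smallest loss among all self-consistent priors. For non-convex losses, the exact range is $4\eta|a_m|c_m\le1$. The factor 4 is the squared norm of $\mathcal H$.

**Strategies: Curvature of the Solution.** Define

$$
m_F=a_mP_m^2-\frac\alpha\eta(L-m),\qquad L_F=a_LP_L^2+\frac\alpha\eta(L-m).
$$

**Theorem 2 (Sharp curvature).** *Let $\sigma\ge0$. For every $f\in\mathcal F_{m,L}$, the function $F$ has curvature in $[m_F,L_F]$. If $m\ge0$, neither constant can be improved, and $F$ is convex for all $f\in\mathcal F_{m,L}$ if and only if*

$$
\alpha(L-m)\le\eta\,a_m(1-\alpha L)^2 . \tag{3}
$$

Taking $\alpha=0$ and $\lambda=\infty$ in Theorems 1 and 2 gives the following.

**Corollary 1 (Model averaging as exact meta learning).** *Let $f\in\mathcal F_{m,L}$ and $1+4\eta m\ge0$. There is exactly one continuous monotone map $\mu$ such that $f\circ\mu$ is differentiable and*

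$$
\nabla(f\circ\mu)(w)=\frac{w-\mu(w)}{\eta}\qquad\text{for all }w .
$$

*The loss $f\circ\mu$ has curvature in $[mP_m^2,LP_L^2]$, and is convex if $f$ is. For $N$ clients with such maps $\mu_i$, the update $w\leftarrow\frac1N\sum_i\mu_i(w)$ is a gradient step of size $\eta$ on $\frac1N\sum_if_i(\mu_i(w))$.*

## 5 Framework Design

**Problem Formulation.** In this section $\sigma>0$. Client $i$ has a loss $f_i\in\mathcal F_{m,L}$ and the objective $F_i$ given by (2). The global problem is to minimize $\bar F=\frac1N\sum_iF_i$. One *oracle call* evaluates $\nabla f_i$ or $\nabla\mathcal E_i$. For finite $\lambda$, the latter is one proximal mapping, since $\nabla\mathcal E(p)=\lambda(p-\operatorname{prox}(p))$.

**Implementation: Mirror Descent on Nested Meshes.** Algorithm 1 minimizes (2) by mirror descent with kernel $h^*$, without evaluating $h^*$. Its parameters are

$$
\tau=\frac1{1+4\eta a_Lc_m},\qquad R=\Big\lceil\frac1{\tau\sigma}\log\frac{16c_m}{c_L}\Big\rceil .
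$$

> **Algorithm 1: Local solver**
>
> **Input:** $w$, and a power of two $K$. Initialize $x_1=w$.
>
> **For** $n=1,2,4,\dots,K$:
>
> 1. Set $u_k=(k/n)^3$ and $\pi_k=u_k-u_{k-1}$. If $n>1$, copy each old $x_k$ to the new $x_{2k-1}$ and $x_{2k}$.
> 2. Repeat $R$ times, simultaneously for $k=1,\dots,n$:
>
> $$p_k\leftarrow\frac1{u_k}\sum_{j\le k}\pi_j\nabla h(x_j),\qquad x_k\leftarrow(1-\tau)x_k+\tau\Big(w-\eta\sum_{j\ge k}\frac{\pi_j}{u_j}\nabla\mathcal E(p_j)\Big).$$
>
> **Output:** $\hat\mu=\sum_k\pi_k\nabla h(x_k)$ and $\hat g=(\nabla h(w)-\hat\mu)/\eta$.

**Convergence Analysis.** We first bound the local error.

**Theorem 3 (Local bound).** *Algorithm 1 makes $\mathcal O(K)$ oracle calls, and $|\hat g-\nabla F(w)|\le C\sqrt{F(w)}/K$.*

For $\nu\in(0,1]$, a client can thus guarantee $|\hat g_i-\nabla F_i(w)|^2\le2L_F\nu F_i(w)$ with $\mathcal O(\nu^{-1/2})$ calls. In round $t$, each participating client does so at $w^{(t)}$ with $\nu=\nu_t$. The server then subtracts $\beta_t/L_F$ times the average of the $\hat g_i$.

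**Theorem 4 (Global bound).** *Write $\bar F_0=\bar F(w^{(0)})$. If $m_F>0$, let $\kappa=L_F/m_F$, $q=1-\frac1{2\kappa}$ and $\bar F^*=\min\bar F$.*

*(a) With full participation, $\beta_t=1$ and $\nu_t=1/T$,*
$$\frac1T\sum_{t<T}|\nabla\bar F(w^{(t)})|^2\le\frac{2eL_F\bar F_0}T .$$

*(b) If $m_F>0$, with full participation, $\beta_t=1$ and $\nu_t=q^t/(2\kappa)$,*
$$\bar F(w^{(T)})-\bar F^*\le e\bar F_0\,q^T ,$$
*and each client makes $\mathcal O(q^{-T/2})$ calls in total.*

*(c) If $m_F>0$, with $S$ clients sampled uniformly and independently per round, $\beta_t=4\kappa/(t+40\kappa^2)$ and $\nu_t=\beta_t/S$,*
$$\mathbf E\bar F(w^{(T)})-\bar F^*\le\frac{1600\kappa^4\bar F_0}{T^2}+\frac{80\kappa^2\bar F^*}{ST}.$$

**Theorem 5 (Lower bound).** *Let $d\ge2$ and $N=2$. Allow a call at $y$ to return $f_i(y)$, all its derivatives at $y$, $\mathcal E_i(y)$ and $\operatorname{prox}_i(y)$. For every deterministic algorithm making at most $n\ge1$ calls, there are smooth $f_1,f_2\in\mathcal F_{m,L}$ with $\bar F(0)\le C$ on which its output satisfies $|\nabla\bar F(\hat w)|\ge1/(Cn)$.*

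**Remark 1.** For bounded $\bar F_0$, Theorem 4(b) reaches $|\nabla\bar F|\le\varepsilon$ in $\mathcal O(\log(1/\varepsilon))$ rounds and $\mathcal O(1/\varepsilon)$ calls per client, in any dimension. By Theorem 5, the number of calls has the optimal order in $\varepsilon$. All three bounds in Theorem 4 tend to zero. The bound in [5, Theorem 1] has a constant term that remains even with exact local computations.

## 6 Analysis

**Comparative Analysis of Objectives.** The table compares Corollary 1 with the standard objectives. The convexity and smoothness entries of the first two rows are from [6].

| Objective | Unpenalized loss of the adapted model | Preserves convexity | Preserves smoothness | Gradient is the scaled displacement |
|---|---|---|---|---|
| MAML, implicit MAML | yes | no | no | no |
| Moreau envelope | no | yes | yes | yes |
| Corollary 1 | yes | yes | yes | yes |

**Ablation Analysis of Self-Reference.** One might read (1) as the recursion
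$$F^{(0)}=0,\qquad F^{(k+1)}=\mathcal E\circ(\nabla h-\eta\nabla F^{(k)}).$$
Its first term $F^{(1)}$ is the **lg** objective. No term has the regularity of the exact solution.

**Proposition 1 (Finite unrolling).** *Let $d=1$, $\alpha>0$, $\eta L\le1$ and $k\ge1$. As $f$ ranges over the smooth members of $\mathcal F_{m,L}$, the second derivative $(F^{(k)})''(1)$ takes every real value.*

So **lg** alone has no curvature bound, for any $\alpha>0$. Once the self-referential step is added, the possible damage is exactly the term $\frac\alpha\eta(L-m)$ in Theorem 2. Shi et al. observed that **lg** is unstable and that adding **meg** repairs it, and noted that their theory does not explain this. Theorem 2 and Proposition 1 establish such a stabilizing effect for the exact objectives.

**Analysis of the Memorized Rule.** The implemented rules in [5] differ from (1). When the memory equals the current iterate, the implemented **meg** sets $\mu=w-\eta(w-\theta)$. Its proximal step then gives $\nabla f(\theta)=\lambda(\mu-\theta)=\lambda(1-\eta)(w-\theta)$, which is pFedMe with $\lambda$ replaced by $\lambda(1-\eta)$. This agrees with the nearly equal average accuracies of the two methods in [5, Table 2].

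## 7 Conclusion and Discussion

**Conclusion.** The circular definition of the personalized prior has a canonical solution. We found its formula, its exact range of existence, its sharp curvature bounds, and the order in $\varepsilon$ of its deterministic oracle complexity in the strongly convex regime.

**Limitations and Future Work.** We treat Gaussian priors and exact oracles, and report no experiments. Our theorems do not account for the test accuracy of the memorized implementation of **mh**. Algorithm 1 stores $\mathcal O(K)$ model vectors. We have not optimized the dependence on the problem constants, and randomized local solvers may beat the bound of Theorem 5.

## References

[1] B. McMahan, E. Moore, D. Ramage, S. Hampson, B. Agüera y Arcas. Communication-efficient learning of deep networks from decentralized data. AISTATS, 2017.

[2] A. Fallah, A. Mokhtari, A. Ozdaglar. Personalized federated learning with theoretical guarantees: A model-agnostic meta-learning approach. NeurIPS, 2020.

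[3] C. Finn, P. Abbeel, S. Levine. Model-agnostic meta-learning for fast adaptation of deep networks. ICML, 2017.

[4] C. T. Dinh, N. H. Tran, T. D. Nguyen. Personalized federated learning with Moreau envelopes. NeurIPS, 2020.

[5] M. Shi, Y. Zhou, K. Wang, H. Zhang, S. Huang, Q. Ye, J. Lv. PRIOR: Personalized prior for reactivating the information overlooked in federated learning. NeurIPS, 2023.

[6] K. Mishchenko, S. Hanzely, P. Richtárik. Convergence of first-order algorithms for meta-learning with Moreau envelopes. arXiv:2301.06806.

[7] C. Finn, A. Rajeswaran, S. Kakade, S. Levine. Online meta-learning. ICML, 2019.

[8] E. M. Chayti, M. Jaggi. A new first-order meta-learning algorithm with convergence guarantees. TMLR, 2026. arXiv:2409.03682.

[9] A. Nichol, J. Achiam, J. Schulman. On first-order meta-learning algorithms. arXiv:1803.02999.

[10] Y. Jiang, J. Konečný, K. Rush, S. Kannan. Improving federated learning personalization via model agnostic meta learning. arXiv:1909.12488.

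[11] Z. Charles, J. Konečný. Convergence and accuracy trade-offs in federated learning and meta-learning. arXiv:2103.05032.

[12] Z. Charles, K. Rush. Iterated vector fields and conservatism, with applications to federated learning. arXiv:2109.03973.

[13] T. Willi, A. Letcher, J. Treutlein, J. Foerster. COLA: Consistent learning with opponent-learning awareness. ICML, 2022.

[14] M. Bardi, I. Capuzzo-Dolcetta. *Optimal Control and Viscosity Solutions of Hamilton–Jacobi–Bellman Equations*. Birkhäuser, 1997.

[15] R. Goebel. Duality and uniqueness of convex solutions to stationary Hamilton–Jacobi equations. Trans. Amer. Math. Soc., 2005.

[16] A. Mielke, U. Stefanelli. Weighted energy-dissipation functionals for gradient flows. ESAIM: COCV, 2011.

[17] R. Rossi, G. Savaré, A. Segatti, U. Stefanelli. Weighted energy-dissipation principle for gradient flows in metric spaces. arXiv:1801.04988.

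[18] G. H. Hardy, J. E. Littlewood, G. Pólya. *Inequalities*, 2nd ed. Cambridge University Press, 1952.

[19] H. Lu, R. M. Freund, Y. Nesterov. Relatively smooth convex optimization by first-order methods, and applications. SIAM J. Optim., 2018.

[20] E. Novak. *Deterministic and Stochastic Error Bounds in Numerical Analysis*. Springer, 1988.

## A Details of Theorems

### A.1 Proof Sketch

The Hardy operator commutes with dilations, and stationarity of (2) under dilations is Eq. (1). Curvature bounds follow by comparing the functional with two quadratic forms that can be inverted explicitly. Uniqueness follows from a maximum principle for the conjugate equation. The sharpness claims and the lower bound use perturbations of a quadratic loss.

### A.2 Related Notations

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the $L^2$ norm, and identify vectors with constant functions. Let

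$$
J(z)=\int_0^1[h^*(z)+\eta\,\mathcal E(\mathcal Hz)]\,du,\qquad\text{so that}\qquad \nabla J(z)=\nabla h^*(z)+\eta\,\mathcal H^*\nabla\mathcal E(\mathcal Hz).
$$

Put $U=h-\eta F$. Since $\mathcal D_{h^*}(z,\nabla h(w))=h^*(z)+h(w)-\langle w,z\rangle$, Eq. (2) says that

$$
U(w)=\sup_z\{\langle w,z\rangle-J(z)\}. \tag{4}
$$

For any differentiable $\tilde F$, put $\tilde U=h-\eta\tilde F$. The prior map of $\tilde F$ is $\nabla\tilde U$, so it is monotone exactly when $\tilde U$ is convex. Eq. (1) becomes

$$
\tilde U+\eta\,\mathcal E(\nabla\tilde U)=h. \tag{5}
$$

For a minimizer $z$ in (2), we write $x=\nabla h^*(z)$, $p=\mathcal Hz$ and $g=\nabla\mathcal E(p)$.

On the mesh $u_k=(k/n)^3$, let $I_k=(u_{k-1},u_k]$. Let $\mathcal H_nz$ be the step function equal to $(\mathcal Hz)(u_k)$ on $I_k$, and let $J_n$ be $J$ with $\mathcal H_n$ in place of $\mathcal H$. On $I_k$,

$$
\mathcal H_n^*y=\sum_{j\ge k}\frac1{u_j}\int_{I_j}y . \tag{6}
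$$

### A.3 Basic Propositions

We use the following standard facts. If $\phi$ has curvature in $[m,L]$, then its gradient is Lipschitz and $\frac m2|x-y|^2\le\mathcal D_\phi(x,y)\le\frac L2|x-y|^2$. If also $\phi\ge0$, then $|\nabla\phi|^2\le2L\phi$. If $m>0$, then $\phi^*$ has curvature in $[1/L,1/m]$. In particular, $\mathcal E(p)=\frac\lambda2|p|^2-(f+\frac\lambda2|\cdot|^2)^*(\lambda p)$ has curvature in $[a_m,a_L]$. Also $0\le\mathcal E\le f$.

**Proposition 2 (Discrete Hardy inequality).** $\|\mathcal H_n\|\le2$.

*Proof.* This is the classical telescoping argument. With $p_k=(\mathcal Hz)(u_k)$ and $p_0=0$, we have $\int_{I_k}z=u_kp_k-u_{k-1}p_{k-1}$. Hence

$$
2\Big\langle\int_{I_k}z,\,p_k\Big\rangle\ge\pi_k|p_k|^2+u_k|p_k|^2-u_{k-1}|p_{k-1}|^2 .
$$

Summing gives $\|\mathcal H_nz\|^2\le2\langle z,\mathcal H_nz\rangle$. ∎

**Proposition 3 (Quadratic forms).** *Let $s\in[m,L]$ with $1+4\eta a_sc_s>0$, and let $\gamma=\frac12(\sqrt{1+4\eta a_sc_s}-1)$. Then $Q_s=c_s^{-1}I+\eta a_s\mathcal H^*\mathcal H$ is positive and invertible. For $\xi\in\mathbb R^d$,*

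$$
Q_s^{-1}\xi=c_su^\gamma\xi,\qquad \mathcal HQ_s^{-1}\xi=P_su^\gamma\xi,\qquad\langle\xi,Q_s^{-1}\xi\rangle=P_s|\xi|^2 .
$$

*Proof.* Hardy's inequality gives $c_sQ_s\succeq\min\{1,1+4\eta a_sc_s\}I$. The case $a_s=0$ is immediate. Otherwise $\gamma\ne0$, and $u^\gamma\in L^2$ because $\gamma>-\frac12$. We have $\mathcal Hu^\gamma=u^\gamma/(\gamma+1)$, $\mathcal H^*u^\gamma=(1-u^\gamma)/\gamma$ and $\gamma(\gamma+1)=\eta a_sc_s$. Therefore $Q_s(c_su^\gamma)=1$. Finally, $c_s/(\gamma+1)=P_s$. ∎

### A.4 General Lemmas

**Lemma 1 (Dilation identity).** *The minimum in (2) is attained, and $U$ is convex. Every minimizer satisfies*

$$
x(u)=w-\eta\int_u^1g(v)\frac{dv}v,\qquad p(1)\in\partial U(w),\qquad F(w)=\mathcal E(p(1)). \tag{7}
$$

*Proof.* The Bregman term in (2) is convex, continuous and coercive on $L^2$. Weak convergence of $z$ implies pointwise convergence of $\mathcal Hz$. Since $\mathcal E\ge0$, Fatou's lemma shows that the other term is weakly lower semicontinuous. So a minimizer exists. The first identity is $\nabla J(z)=w$. Convexity of $U$ and the inclusion $p(1)=\int_0^1z\in\partial U(w)$ follow from (4).

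By the first identity, $z=\nabla h(x)$ is continuous on $(0,1]$, with $z(1)=\nabla h(w)$. Extend $z$ by this constant to $u>1$, and extend its running average $p$ accordingly. The integrand

$$
\ell(u)=\mathcal E(p(u))+\eta^{-1}\mathcal D_{h^*}(z(u),\nabla h(w))
$$

is continuous on $(0,\infty)$. For $r>0$, the competitor $z_r(u)=z(ru)$ has $\mathcal Hz_r(u)=p(ru)$, so its cost is $r^{-1}\int_0^r\ell$. This is minimal at $r=1$. Differentiating there gives $\int_0^1\ell=\ell(1)=\mathcal E(p(1))$. ∎

**Lemma 2 (Curvature of the potential).** *If $\sigma\ge0$, then $U$ has curvature in $[P_L,P_m]$.*

*Proof.* First let $\sigma>0$. The curvature bounds on $h^*$ and $\mathcal E$ give

$$
\tfrac12\langle y,Q_my\rangle\le\mathcal D_J(z+y,z)\le\tfrac12\langle y,Q_Ly\rangle .
$$

At a minimizer for $w$, we have $\nabla J(z)=w$. So (4) yields

$$
U(w+\xi)-U(w)-\langle\xi,p(1)\rangle=\sup_y\{\langle\xi,y\rangle-\mathcal D_J(z+y,z)\}.
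$$

By Proposition 3, the right side lies between $\frac{P_L}2|\xi|^2$ and $\frac{P_m}2|\xi|^2$. This holds for all $w$ and $\xi$, which proves the claim.

If $\sigma=0$, every smaller step size has $\sigma>0$. By (4), $U(w)$ is a finite convex function of $\eta\in(0,\infty)$, hence continuous in $\eta$. The curvature bounds pass to the pointwise limit. ∎

**Lemma 3 (Conjugate equation).** *Let $\tilde U$ be a convex $C^1$ solution of (5). Then $G=\tilde U^*-h^*$ is finite, nonnegative and $C^1$ on $\mathbb R^d$. It satisfies*

$$
G(p)+\mathcal K(p,\nabla G(p))=\eta\,\mathcal E(p),\qquad\text{where }\ \mathcal K(p,\xi)=\mathcal D_h(\nabla h^*(p)+\xi,\nabla h^*(p)). \tag{8}
$$

*The function $\mathcal K$ is convex in $\xi$, and $0\le\mathcal K(p,\xi)\le\frac{c_m}2|\xi|^2$.*

*Proof.* We show that $\nabla\tilde U$ is a bijection. If $|\nabla\tilde U(x)|\le\rho$, then convexity and (5) give

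$$
h(x)\le\tilde U(0)+\rho|x|+\eta\max_{|p|\le\rho}\mathcal E(p).
$$

As $h$ is strongly convex, such $x$ form a bounded set.

Given $p$, let $x_k$ minimize $\tilde U(x)-\langle p,x\rangle+|x|^2/(2k)$. Then $\nabla\tilde U(x_k)=p-x_k/k$, and monotonicity gives $|x_k|/k\le|p-\nabla\tilde U(0)|$. The gradients $\nabla\tilde U(x_k)$ are thus bounded, so the $x_k$ are bounded. Any limit point satisfies $\nabla\tilde U(x)=p$.

The set $\{\nabla\tilde U=p\}$ is convex, and $\tilde U-\langle p,\cdot\rangle$ is constant on it. By (5), so is the strictly convex function $h-\langle p,\cdot\rangle$. The set is therefore a single point $x$.

It follows that $\tilde U^*$ is finite and $C^1$, with $x=\nabla h^*(p)+\nabla G(p)$. Substituting $\tilde U(x)=\langle p,x\rangle-h^*(p)-G(p)$ in (5) gives (8). Finally, $\tilde U\le h$ gives $G\ge0$, and the properties of $\mathcal K$ follow from the curvature of $h$. ∎

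### A.5 Supporting Lemmas

In this subsection $\sigma>0$. Then $J$ and $J_n$ are $(\sigma/c_m)$-strongly convex, by the two Hardy inequalities.

**Lemma 4 (Bound along the minimizer).** *For $0<u\le1$, we have $p(u)=\nabla U(x(u))$ and $|g(u)|\le C\sqrt{F(w)}$.*

*Proof.* For $r\le1$, Eq. (7) gives $x(ru)=x(r)-\eta\int_u^1g(rv)\,dv/v$. This says that $\nabla J(z_r)=x(r)$. Hence $z_r$ is the minimizer for the input $x(r)$, and $\nabla U(x(r))=\int_0^1z_r=p(r)$.

By Lemmas 1 and 2, $U$ is a convex $C^1$ solution of (5), so Lemma 3 applies to $G=U^*-h^*$. We have $\nabla G(p(u))=\nabla h^*(z(u))-\nabla h^*(p(u))$ and $up'(u)=z(u)-p(u)$. Since $\nabla h^*$ is monotone, $G(p(u))$ is nondecreasing. Therefore

$$
G(p(u))\le G(p(1))\le\eta\,\mathcal E(p(1))=\eta F(w).
$$

The function $G\ge0$ has curvature at most $1/P_L$, so $|\nabla G|^2\le2G/P_L$. By (8), $\eta\mathcal E\le(1+c_m/P_L)G$. Hence $|g(u)|^2\le2a_L\mathcal E(p(u))\le2a_L(1+c_m/P_L)F(w)$. ∎

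**Lemma 5 (Mesh error).** *The minimizer $z^n$ of $J_n-\langle w,\cdot\rangle$ satisfies $\|z^n-z\|\le C\sqrt{F(w)}/n$.*

*Proof.* By strong convexity, it suffices to bound $\rho=\nabla J_n(z)-\nabla J(z)$. By (6), for $u\in I_k$,

$$
\rho(u)=\eta\Big[\sum_{j\ge k}\frac{\pi_j}{u_j}g(u_j)-\int_u^1g(v)\frac{dv}v\Big].
$$

Let $B=\sup|g|$. Eq. (7) gives $|x(u)-x(v)|\le\eta B|\log(u/v)|$. Since $z=\nabla h(x)$ and $p(u)=\int_0^1z(ru)\,dr$, it follows that $|g(u)-g(v)|\le CB|\log(u/v)|$.

For $j\ge2$, put $\delta_j=\log(u_j/u_{j-1})\le3/(j-1)$. Then

$$
\Big|\int_{I_j}\Big(\frac{g(u_j)}{u_j}-\frac{g(v)}v\Big)dv\Big|\le\int_{I_j}\big[\,|g(v)-g(u_j)|+B(1-v/u_j)\big]\frac{dv}v\le CB\delta_j^2 .
$$

Also $\sum_{j>k}\delta_j^2\le18/k$ and $\pi_k/u_k\le3/k$. Thus $|\rho(u)|\le CB\,[1/k+\log(u_k/u)]$ on $I_k$.

The integral of $\log^2(u_k/u)$ over $I_k$ equals $2\pi_1$ for $k=1$, and is at most $36\pi_k/k^2$ for $k\ge2$. Since $\pi_k\le3k^2/n^3$, we obtain $\|\rho\|^2\le CB^2\sum_k\pi_k/k^2\le CB^2/n^2$. Lemma 4 bounds $B$. ∎

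**Lemma 6 (Perturbed quadratics).** *Let $s\in[m,L]$ be positive, and let $f=\frac s2|\cdot|^2+\varphi\in\mathcal F_{m,L}$ with $|\nabla\varphi|\le\epsilon$. Put $\omega=1/(1+s/\lambda)$ and $\theta(u)=\operatorname{prox}(p(u))$, and take $\gamma>0$ from Proposition 3. Then*

$$
\|x-u^\gamma w\|+\|\theta-\omega P_su^\gamma w\|\le C\epsilon,
$$

$$
\mu(w)=P_sw-\int_0^1u^\gamma\big[\alpha\nabla\varphi(x(u))+\eta\omega P_s\nabla\varphi(\theta(u))\big]du .
$$

*Proof.* The relation $z=\nabla h(x)$ and the optimality condition for $\theta$ give

$$
x=\frac{z+\alpha\nabla\varphi(x)}{c_s},\qquad\theta=\omega p-\frac{\nabla\varphi(\theta)}{\lambda+s},\qquad\nabla\mathcal E(p)=a_sp+\omega\nabla\varphi(\theta).
$$

So $\nabla J(z)=w$ becomes

$$
Q_sz=w-\frac\alpha{c_s}\nabla\varphi(x)-\eta\omega\,\mathcal H^*\nabla\varphi(\theta).
$$

Applying $Q_s^{-1}$ gives $\|z-c_su^\gamma w\|\le C\epsilon$, and hence the first claim. Pairing the equation with $Q_s^{-1}\xi$, for $\xi\in\mathbb R^d$, gives the second. ∎

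### A.6 Proof of Theorems

#### A.6.1 Proof of Theorem 1

**(a) and (c).** The finite convex function $U$ is differentiable almost everywhere. At each such point, (7) gives $\nabla U(w)=p(1)=\int_0^1z$ and $F(w)=\mathcal E(\nabla U(w))$, which is (1). If $\sigma\ge0$, then $U$ is $C^1$ by Lemma 2.

**(b).** Let $G_1,G_2$ be obtained from two such solutions by Lemma 3. For $0<\epsilon<1$, set $\chi(t)=\frac{1-\epsilon}\epsilon\tanh(\epsilon t)$ and

$$
\Psi(p)=\chi(G_1(p))-G_2(p)-\epsilon\sqrt{1+|p|^2}.
$$

Since $\chi$ is bounded and $G_2\ge0$, the function $\Psi$ attains its maximum at some $\bar p$. There $\nabla G_2=t\nabla G_1+\xi$, with $0\le t\le1-\epsilon$ and $|\xi|\le\epsilon$. By convexity,

$$
\mathcal K(\bar p,\nabla G_2)\le t\,\mathcal K(\bar p,\nabla G_1)+(1-t)\,\mathcal K\Big(\bar p,\frac\xi{1-t}\Big)\le\mathcal K(\bar p,\nabla G_1)+\frac{c_m\epsilon}2 .
$$

Eq. (8) now gives $\max\Psi\le G_1(\bar p)-G_2(\bar p)\le c_m\epsilon/2$. Letting $\epsilon\to0$ at a fixed $p$ shows that $G_1\le G_2$. By symmetry $G_1=G_2$, and taking conjugates shows that the two solutions agree.

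**(d).** We may take $m=0$, so that $\sigma=1$. Fix $w$, and put $W=\tilde U-U=\eta(F-\tilde F)$ and $\tilde p(u)=\nabla\tilde U(x(u))$. By (7), $ux'(u)=\eta g(u)$. Using Lemma 4 and the convexity of $\mathcal E$,

$$
\frac d{du}\big[uW(x(u))\big]=\eta\big[\mathcal E(p)-\mathcal E(\tilde p)+\langle\nabla\mathcal E(p),\tilde p-p\rangle\big]\le0 .
$$

Thus $W(w)\le uW(x(u))\le\eta u\,\mathcal E(p(u))$ for every $u\in(0,1]$. Since $\mathcal E(p)$ is integrable, the lower limit of the right side as $u\to0$ is zero. Hence $F(w)\le\tilde F(w)$.

**(e).** Here $m<0$. Put $c=c_m$ and $k=-\eta a_m$, so that $4ck>1$. Let $\varphi$ be the even function with $\varphi(0)=0$ and

$$
\varphi'(t)=mt\ \text{ on }[0,1],\qquad\varphi'(t)=\min\{0,\,m+L(t-1)\}\ \text{ for }t\ge1 .
$$

Then $f(w)=\sum_j\varphi(w_j)$ is bounded and has curvature in $[m,L]$. Adding a constant puts $f$ in $\mathcal F_{m,L}$ and only shifts the solutions of (1), so we work with $f$ itself. We have $\mathcal E\le f\le0$. Near the origin, $\eta\mathcal E(p)=-\frac k2|p|^2$ and $h(w)=\frac c2|w|^2$.

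Suppose that $\tilde U\in C^1$ solves (5). Then $\tilde U\ge h$, so $\tilde U$ has a global minimizer $w_0$. There $\nabla\tilde U=0$, and (5) gives $\tilde U(w_0)=h(w_0)$. So $w_0$ also minimizes $\tilde U-h$, which forces $\nabla h(w_0)=0$ and $w_0=0$.

By continuity of $\nabla\tilde U$, we have $\tilde U=\frac c2|w|^2+\frac k2|\nabla\tilde U|^2$ near the origin. For small $r>0$, the function $y(r)=\tilde U(re_1)$ therefore satisfies

$$
y\ge\tfrac c2r^2+\tfrac k2(y')^2,\qquad y(0)=0 .
$$

First, $|(\sqrt{2y})'|\le k^{-1/2}$, so $y\le r^2/(2k)$. Second, $y\ge\sqrt{ck}\,ry'$, so $r^{-1/\sqrt{ck}}y(r)$ is positive and nonincreasing. Since $1/\sqrt{ck}<2$, the first bound makes this function tend to zero as $r\downarrow0$. This is a contradiction. ∎

#### A.6.2 Proof of Theorem 2

By Lemma 2, $F=(h-U)/\eta$ has curvature between $(c_L-P_m)/\eta$ and $(c_m-P_L)/\eta$. These numbers equal $m_F$ and $L_F$, because $c_s-P_s=\eta a_sP_s^2$.

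For sharpness, let $m\ge0$. It suffices to take $d=1$, since (2) splits across coordinates for separable losses. Fix $s,s'\in[m,L]$ with $s>0$. Define $f$ by $f(0)=f'(0)=0$, with $f''=s'$ on $[1,1+r]$ and $f''=s$ elsewhere. Lemma 6 applies with $\epsilon=|s-s'|r$. Uniformly on $[1,1+r]$, as $r\to0$,

$$
\mu\to P_s,\qquad\mathcal E'(\mu)\to a_sP_s\ne0,\qquad F'=\frac{h'-\mu}\eta\to a_sP_s^2 .
$$

The map $\mu$ is Lipschitz, and (1) gives $F'=\mathcal E'(\mu)\mu'$ almost everywhere. So $\mu'\to P_s$ and $F''\to(c_{s'}-P_s)/\eta$, uniformly outside a null set of that interval.

The choice $(s,s')=(L,m)$ gives $L_F$. The choice $s'=L$ with $s\downarrow m$ gives $m_F$. Hence $F$ is always convex if and only if $c_L\ge P_m$. As $P\mapsto P+\eta a_mP^2$ is increasing on $[0,\infty)$, this is equivalent to $c_L+\eta a_mc_L^2\ge c_m$, which is (3). ∎

#### A.6.3 Proof of Theorem 3

Let $\Omega(y)=\int_0^1h^*(y)$ and $\phi=J_n-\langle w,\cdot\rangle$. Proposition 2 gives $\|\mathcal H_n(y-y')\|^2\le8c_m\mathcal D_\Omega(y,y')$. Therefore

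$$
\sigma\,\mathcal D_\Omega\le\mathcal D_\phi\le\tau^{-1}\mathcal D_\Omega .
$$

Let $y$ be the step function equal to $\nabla h(x_k)$ on $I_k$. By (6), one inner iteration is $\nabla\Omega(y^+)=\nabla\Omega(y)-\tau\nabla\phi(y)$. As in [19], the three-point identity gives

$$
\begin{aligned}
\mathcal D_\Omega(z^n,y^+)&=\mathcal D_\Omega(z^n,y)-\mathcal D_\Omega(y^+,y)+\tau\big[\phi(z^n)-\phi(y^+)-\mathcal D_\phi(z^n,y)+\mathcal D_\phi(y^+,y)\big]\\
&\le(1-\tau\sigma)\,\mathcal D_\Omega(z^n,y).
\end{aligned}
$$

By the choice of $R$, each level reduces $\|y-z^n\|$ by a factor of at least 4. The meshes are nested, so the copying step does not change $y$.

Let $e_n=\|y-z\|$ after level $n$, and let $A/n$ be the bound in Lemma 5. Then $e_n\le\frac14(e_{n/2}+A/n)+A/n$, that is,

$$
ne_n\le\tfrac12\cdot\tfrac n2e_{n/2}+\tfrac54A .
$$

By (2), the initial error is $e_{1/2}=\|\nabla h(w)-z\|\le\sqrt{2c_m\eta F(w)}$. Hence $e_K\le C\sqrt{F(w)}/K$. Finally, $\eta|\hat g-\nabla F(w)|=|\hat\mu-\mu(w)|\le e_K$. The number of calls is at most $4RK+K+1$. ∎

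#### A.6.4 Proof of Theorem 4

Write $\bar F_t=\bar F(w^{(t)})$, and let $\bar g$ be the average of $\hat g_i$ over all clients. The accuracy requirement and the bound $|\nabla F_i|^2\le2L_FF_i$ give

$$
|\bar g-\nabla\bar F(w^{(t)})|^2\le2L_F\nu_t\bar F_t,\qquad|\hat g_i|^2\le8L_FF_i(w^{(t)}).
$$

The sampled average thus has variance at most $8L_F\bar F_t/S$. Since $\beta_t\le1$, the upper curvature bound yields, conditionally on $w^{(t)}$,

$$
\mathbf E\bar F_{t+1}\le\Big(1+\beta_t\nu_t+\frac{4\beta_t^2}S\Big)\bar F_t-\frac{\beta_t}{2L_F}|\nabla\bar F(w^{(t)})|^2 . \tag{9}
$$

The term $4\beta_t^2/S$ is absent under full participation.

**(a).** Eq. (9) gives $\bar F_t\le(1+1/T)^t\bar F_0$. Summing (9) then gives

$$
\frac1{2L_F}\sum_{t<T}|\nabla\bar F(w^{(t)})|^2\le\bar F_0+\frac1T\sum_{t<T}\bar F_t\le e\bar F_0 .
$$

**(b).** Since $\sum_t\nu_t\le1$, we have $\bar F_t\le e\bar F_0$. Put $\Delta_t=\bar F_t-\bar F^*$. Strong convexity gives $|\nabla\bar F(w^{(t)})|^2\ge2m_F\Delta_t$, so

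$$
\Delta_{t+1}\le(1-1/\kappa)\Delta_t+e\bar F_0q^t/(2\kappa).
$$

By induction, $\Delta_t\le e\bar F_0q^t$. The costs $\mathcal O(\nu_t^{-1/2})$ form a geometric series.

**(c).** Put $\Delta_t=\mathbf E\bar F_t-\bar F^*$ and $j=t+40\kappa^2$. Since $\beta_t\le1/(10\kappa)$, Eq. (9) gives

$$
\Delta_{t+1}\le\Big(1-\frac2j\Big)\Delta_t+\frac{80\kappa^2\bar F^*}{Sj^2}.
$$

Multiply by $j(j-1)$ and sum over $t<T$. The sum telescopes, and the final weight is at least $T^2$. ∎

#### A.6.5 Proof of Theorem 5

We hide bumps between the queried points, as in lower bounds for quadrature [20]. Let $s$ be the midpoint of $[\max\{m,0\},L]$. Run the algorithm on

$$
f_1^0(w)=\tfrac s2|w|^2,\qquad f_2(w)=\tfrac s2|w-2e_1|^2 .
$$

For this pair, the global objective has gradient $a_sP_s^2(w-e_1)$. Mark the points at which $f_1^0$ was queried, together with their proximal points. At most $2n$ points are marked.

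**The perturbation.** Let $b=\omega P_s\in(0,1)$, with $\omega$ as in Lemma 6. Split the segment from $\frac b2e_1$ to $be_1$ into $4n$ equal pieces. These are diameters of disjoint open balls of radius $r=b/(16n)$. At least $2n$ of the balls contain no marked point. Call their centers $v_j$.

Fix a smooth radial cutoff $\chi\ge0$, compactly supported in the open unit ball and equal to 1 on the ball of radius $\frac12$. Put

$$
\psi(y)=y_2\chi(y),\qquad\varphi(w)=\delta r^2\sum_j\psi\Big(\frac{w-v_j}r\Big),\qquad f_1=f_1^0+\varphi .
$$

Then $|\nabla\varphi|\le C\delta r$, and $\nabla\varphi$ is $C\delta$-Lipschitz. For small $\delta$, independent of $n$, the loss $f_1$ has curvature in $[\max\{m,0\},L]$. It is nonnegative because $f_1$ and $\nabla f_1$ vanish at 0.

The function $\varphi$ vanishes near every marked point. All oracle answers are therefore unchanged, and the algorithm returns the same $\hat w$ on both pairs. On both, $\bar F(0)=a_sP_s^2$.

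**Its effect.** Since $\varphi$ vanishes near $e_1$, Lemma 6 at $w=e_1$ gives

$$
\eta\,\partial_2F_1(e_1)\ge\int_0^1u^\gamma\big[\alpha\,\partial_2\varphi(u^\gamma e_1)+\eta b\,\partial_2\varphi(bu^\gamma e_1)\big]du-C\delta^2r .
$$

On the first coordinate axis, $\partial_2\varphi\ge0$. Moreover, $\partial_2\varphi=\delta r$ on a part of the segment of length at least $2nr=b/8$. The map $u\mapsto bu^\gamma$ is Lipschitz from $[2^{-1/\gamma},1]$ onto $[b/2,b]$. So the integral is at least $c_0\delta r$, with $c_0>0$ independent of $n$ and $\delta$.

Fix $\delta$ with $C\delta\le c_0/2$. As $\partial_2F_2(e_1)=0$, the perturbed objective satisfies $|\nabla\bar F(e_1)|\ge1/(Cn)$.

Suppose that the output has gradient norm at most $\varepsilon$ on both pairs. The first pair gives $|\hat w-e_1|\le C\varepsilon$. By Theorem 2, the second pair then gives $|\nabla\bar F(e_1)|\le C\varepsilon$. Hence $\varepsilon\ge1/(Cn)$. ∎

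#### A.6.6 Proof of Proposition 1

Take $s$ and $\chi$ as in the previous proof. For $f=\frac s2w^2$, we have $F^{(j)}=\frac{b_j}2w^2$, where

$$
b_0=0,\qquad\mu_j=c_s-\eta b_j,\qquad b_{j+1}=a_s\mu_j^2 .
$$

Since $\eta a_s<1$, induction gives $0<\mu_j\le c_s<1$.

Fix $M\in\mathbb R$, and add $M\frac{(w-1)^{k+2}}{(k+2)!}\chi(\frac{w-1}r)$ to $f$. Its second derivative tends to zero uniformly as $r\to0$. For small $r$, the new loss therefore lies in $\mathcal F_{m,L}$. Its envelope is unchanged near each $\mu_j$, because $\operatorname{prox}(\mu_j)=\omega\mu_j<1$.

By induction, for $1\le j\le k$, the smooth function $F^{(j)}$ has the expansion

$$
F^{(j)}(w)=\frac{b_j}2w^2+M_j\frac{(w-1)^{k+2-j}}{(k+2-j)!}+o\big(|w-1|^{k+2-j}\big),
$$

where $M_1=-\alpha a_s\mu_0M$ and $M_{j+1}=-\eta a_s\mu_jM_j$. Thus $(F^{(k)})''(1)=b_k+M_k$. Since $M_k$ is a fixed nonzero multiple of $M$, this takes every real value. ∎
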